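\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Rdet}{R_{\mathrm{det}}}
\newcommand{\Rex}{R_{\mathrm{ex}}}
\newcommand{\Rapp}{R_{\mathrm{app}}}

\title{The asymptotic spectrum of deterministic LOCC transformations\\ of pure states, and its duality}
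\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jensen and Vrana expressed the optimal rate of exact LOCC conversion between multipartite pure states, for exponentially decaying success probability, as an infimum over a spectrum of R\'enyi-type entanglement measures of order $\alpha<1$. We extend this spectrum to all orders $\alpha\in[0,\infty]$. For any number of parties, any entangled pure target, and any pure initial state that is entangled across every bipartition, the extended spectrum gives the optimal rates for success probability equal to $1$ and for success probability going to $1$. A single protocol approaches these two rates and the Jensen--Vrana rates simultaneously. We prove that the spectral points of order $\alpha\ge1/2$, $\alpha\ne1$, define norms, and that those of order greater than $1$ are exactly the duals of the Jensen--Vrana points of order in $[1/2,1)$. From this we obtain the strong converse exponent of the fidelity for every pair of multipartite pure states. It also follows that, for a stabilizer initial state entangled across every bipartition, a vanishing failure probability can be removed at no cost in rate. As in the original formula, the spectrum is specified by axioms and is not listed explicitly.
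\end{abstract}

\section{Introduction}

Suppose that $k$ parties share $n$ copies of a finite dimensional pure state $\psi$, and wish to turn them into as many copies as possible of another pure state $\phi$ by local operations and classical communication (LOCC). The optimal number of copies of $\phi$ per copy of $\psi$ depends on the kind of error that is tolerated. For two parties and a maximally entangled target, this dependence was determined by Hayashi et al.~\cite{HKM}. For arbitrary $k$, Jensen and Vrana \cite{JV} showed that the optimal rate of exact conversion with success probability $2^{-rn+o(n)}$ is
\begin{equation}\label{eq:JV}
R^*(r)=\inf_{E\in\cE_k:\ \alpha(E)<1}\frac{E(\psi)+r\frac{\alpha(E)}{1-\alpha(E)}}{E(\phi)}.
\end{equation}
Their proof is given for $\psi$ \emph{globally entangled}, that is, entangled across every bipartition of the parties. We have written the points of their asymptotic spectrum in logarithmic form. The set $\cE_k$ (Definition~\ref{def:E}) consists of the additive entanglement measures $E$ that behave under direct sums like the R\'enyi entropy of some order $\alpha(E)\in[0,\infty]$. Terms with a zero denominator are always omitted from such infima.

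Formula \eqref{eq:JV} only describes protocols that are allowed to fail almost always. For $k=2$, the rate with success probability going to $1$ was found in \cite{JV}, and the rate with success probability equal to $1$ in \cite{Jen}. Vrana \cite{Vr25} found both rates, together with the error exponents, for $k=3$ when the target is an EPR pair. For general $k$ and a general target, he characterized the rate $\Rapp$ of \emph{approximate} conversion with vanishing error \cite{Vr22}, and he constructed explicit spectral points \cite{Vr23}. To our knowledge, no characterization of the two exact rates has been available in this generality.

In Theorem~\ref{thm:rates} we show that, for every $k$, every globally entangled $\psi$ and every entangled $\phi$, the optimal exact rates with success probability equal to $1$ and going to $1$ are respectively
\begin{equation}\label{eq:rates}
\Rdet=\inf_{E\in\cE_k}\frac{E(\psi)}{E(\phi)}
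\qquad\text{and}\qquad
\Rex=\inf_{E\in\cE_k:\ \alpha(E)\le1}\frac{E(\psi)}{E(\phi)}.
\end{equation}
Moreover, there is no trade-off between these regimes. Up to an arbitrary $\varepsilon>0$ in the rates, one protocol attains $\Rdet$ with certainty, $\Rex$ with probability exponentially close to $1$, and $R^*(r)$ with probability at least $2^{-rn}$ for every $r\ge\varepsilon$. The last of these assertions recovers \eqref{eq:JV}.

The orders $\alpha>1$ in \eqref{eq:rates} appear at first to introduce a new family of unknown functions. Theorem~\ref{thm:duality} shows that they are determined by the spectrum of \cite{JV}. If $\frac12\le\alpha<1$ and $\frac1\alpha+\frac1\beta=2$, then
\begin{equation}\label{eq:dual}
E^\vee(\chi)=\min_{\|\xi\|=1}\Big[E(\xi)-\frac{\alpha}{1-\alpha}\log|\la\chi|\xi\ra|^2\Big]
\end{equation}
defines a bijection $E\mapsto E^\vee$ from the measures of order $\alpha$ onto those of order $\beta$. Behind this are two facts: these measures come from norms, and the dual of a multiplicative, locally unitarily invariant norm is automatically multiplicative.

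The duality also governs approximate transformations. Let $F(\psi\to\phi)$ be the supremum of the squared fidelity with $\phi$ over all states obtainable from $\psi$ by LOCC. In Theorem~\ref{thm:fidelity} we prove, for all pure $\psi,\phi$ and all $R\ge0$, that
\begin{equation}\label{eq:fid}
\lim_{n\to\infty}-\frac1n\log F\big(\psi^{\otimes n}\to\phi^{\otimes\lfloor Rn\rfloor}\big)
=\sup_{E\in\cE_k:\ \frac12\le\alpha(E)<1}\frac{1-\alpha(E)}{\alpha(E)}\big(R\,E^\vee(\phi)-E(\psi)\big).
\end{equation}
For an EPR target and $k=2,3$, this exponent was determined in \cite{HKM,Vr25}. Formulas involving conjugate R\'enyi orders are also known for the conversion of dichotomies \cite{BY} and of channels \cite{OYB}.

Jensen and Vrana conjectured that $\Rex=R^*(0)$. We obtain $\Rex=\min\{R^*(0),\Rapp\}$ for globally entangled $\psi$ (Corollary~\ref{cor:conj}). This confirms the conjecture whenever $\Rapp$ is the ratio of the entanglement entropies across some bipartition. We do not settle the conjecture in general.

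Our approach, like that of \cite{JV}, goes back to Strassen \cite{Str}. In place of his spectral theorem we use a theorem of Fritz \cite{Fri}, which was applied to majorization in a similar way in \cite{FFHT}. The results on norms do not depend on that theorem. They adapt arguments of Kalton \cite{Kal}, Aubrun and Nechita \cite{AN11} and Berkovich \cite{Ber}, as indicated where they are used.

\section{The deterministic LOCC spectrum}

Fix $k\ge2$. Logarithms are to base $2$. A \emph{space} is a tensor product $\cH=\cH_1\otimes\dots\otimes\cH_k$ of finite dimensional complex Hilbert spaces, and a \emph{state} is a unit vector in a space. As in \cite{JV}, $\cS_k$ is the set of all vectors, of any norm and in any space, modulo local isometries. It is a commutative semiring under the party-wise operations $\oplus$ and $\otimes$. Its unit is the product state $e$. We write $\la d\ra=\sum_{i=1}^d|i\dots i\ra$ and $G_d=d^{-1/2}\la d\ra$. A \emph{local projection} is an orthogonal projection acting on one party.

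A \emph{protocol} is a finite adaptive sequence of local measurements, each with finitely many outcomes, all of which are announced. It has product Kraus operators $(K_x)$ with $\sum_xK_x^*K_x=I$. We write $\xi\ge\eta$ if there are a protocol and a set $X$ of outcomes such that $K_x\xi=c_x\eta$ for $x\in X$ and $\sum_{x\in X}|c_x|^2=1$. For states, $\psi\ge\sqrt p\,\phi$ thus means that $\psi$ can be converted to $\phi$ with probability $p$. Deterministic convertibility is the relation
\[
\xi\succeq\eta\quad\Longleftrightarrow\quad\xi\ge\eta\ \text{ and }\ \|\xi\|=\|\eta\|.
\]
It is proved in \cite[Section 2]{JV} that $\xi\ge\eta$ implies $\xi\oplus\omega\ge\eta\oplus\omega$ and $\xi\otimes\omega\ge\eta\otimes\omega$. The same then holds for $\succeq$, so $(\cS_k,\succeq)$ is a preordered semiring.

We begin with some standard transformations. The proof of the last one uses a generic form of a lemma of Popescu and Rohrlich \cite{PR,GG}.

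\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(i)] Every state $\xi$ satisfies $G_2^{\otimes j}\succeq\xi\succeq e$ for some $j$.
\item[(ii)] If the probability vector $q$ majorizes $p$, then $\bigoplus_i\sqrt{p_i}\,e\succeq\bigoplus_i\sqrt{q_i}\,e$.
\item[(iii)] If $\Pi_1,\dots,\Pi_d$ are projections of one party that sum to $I$, then $\xi\otimes G_d\succeq\bigoplus_j\Pi_j\xi\succeq\xi$.
\item[(iv)] Every globally entangled state $\psi$ satisfies $\psi^{\otimes j}\succeq G_2$ for some $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Use teleportation for the first relation and discard the state for the second.

(ii) Nielsen's protocol \cite{Nie} consists of a diagonal measurement by one party and a common permutation of the basis. It therefore works for any number of parties.

(iii) Identify $\bigoplus_j\Pi_j\xi$ with $\sum_j\Pi_j\xi\otimes|j\dots j\ra$, with labels modulo $d$. For the first relation, the distinguished party measures the projections $\sum_j\Pi_j\otimes|j+s\ra\la j+s|$, and then everybody subtracts the outcome $s$ from their label. For the second, everybody measures their label in the Fourier basis. The distinguished party removes the resulting phases by a unitary of the form $\sum_jz_j\Pi_j$.

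(iv) Let $k\ge3$ and fix a party $l$. Let $V$ be the linear space of contractions of $\psi$ with covectors on $\cH_l$. Suppose that every element of $V$ is a product across some bipartition of the remaining parties. Since $V$ is not a finite union of proper algebraic subsets, one bipartition $S|S'$ works for all elements. A linear space of matrices of rank at most one has a common left factor or a common right factor. Hence $S$ or $S'$ is not entangled with its complement in $\psi$, a contradiction.

It follows that, for almost every orthonormal basis of $\cH_l$, every outcome of the measurement in that basis leaves the other parties globally entangled. By repeating this, we obtain for each $i\ne1$ a protocol whose finitely many outcomes are all entangled states of parties $1$ and $i$. Run it on sufficiently many copies. The largest squared Schmidt coefficient is then always at most $1/2$, and Nielsen's protocol gives an EPR pair with certainty. Party $1$ uses these pairs to distribute $G_2$ by teleportation.
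\end{proof}

For a strictly positive probability vector $w$ and a real vector $x$, define the exponential means
\[
\mu_t(w;x)=\frac1t\log\sum_iw_i2^{tx_i},\qquad\mu_0(w;x)=\sum_iw_ix_i,\qquad\mu_{-\infty}(w;x)=\min_ix_i.
\]
For fixed $w$, they are nondecreasing in $t\in[-\infty,1]$ and jointly continuous in $(t,x)$.

\begin{definition}\label{def:E}
A \emph{spectral measure of order} $\alpha\in[0,\infty]$ is a real function $E$ on the states in $\cS_k$ such that $E(\xi\otimes\eta)=E(\xi)+E(\eta)$, such that $\xi\succeq\eta$ implies $E(\xi)\ge E(\eta)$, and such that
\begin{equation}\label{eq:sum}
E\Big(\bigoplus_i\sqrt{w_i}\,\xi_i\Big)=\mu_{1-\alpha}\Big(w;\big(E(\xi_i)-\log w_i\big)_i\Big)
\end{equation}
for all states $\xi_i$ and all strictly positive probability vectors $w$. The set $\cE_k$ of spectral measures of all orders is the \emph{deterministic LOCC spectrum}.
\end{definition}

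By induction, it is enough to require \eqref{eq:sum} for two summands. The R\'enyi entanglement entropy $H_\alpha$ across any bipartition is a spectral measure of order $\alpha$. Every spectral measure satisfies $E(e)=0$ and $E(\bigoplus_i\sqrt{w_i}\,e)=H_\alpha(w)$. In particular $E(G_d)=\log d$, and $E$ determines its order $\alpha(E)$.

\begin{remark}\label{rem:compact}
By Lemma~\ref{lem:basic}(i), each state $\xi$ has a bound $j_\xi$ with $0\le E(\xi)\le j_\xi$ for all $E\in\cE_k$. The pairs $(\alpha(E),E)$ form a closed subset of $[0,\infty]\times\prod_\xi[0,j_\xi]$. With this topology $\cE_k$ is compact, and the order and all evaluation maps are continuous. By Lemma~\ref{lem:basic}(iv), $\inf_EE(\psi)>0$ when $\psi$ is globally entangled.
\end{remark}

Extend $E$ to all vectors by $E(\xi)=E(\xi/\|\xi\|)$ and $E(0)=0$. If $\alpha=\alpha(E)\notin\{0,1\}$, put
\begin{equation}\label{eq:NE}
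N_E(\xi)=\|\xi\|\,2^{\frac{1-\alpha}{2\alpha}E(\xi)},
\end{equation}
where $\frac{1-\alpha}{2\alpha}=-\frac12$ for $\alpha=\infty$. The function $N_E$ is absolutely homogeneous and multiplicative. It preserves the order $\succeq$ if $\alpha<1$ and reverses it if $\alpha>1$. The rule \eqref{eq:sum} becomes
\begin{equation}\label{eq:lp}
N_E\Big(\bigoplus_i\xi_i\Big)=\big\|(N_E(\xi_i))_i\big\|_{\ell_{2\alpha}}.
\end{equation}

Definition~\ref{def:E} involves only deterministic transformations. A variant of the type-class argument of \cite[Section 3]{JV} shows that it controls all protocols.

\begin{proposition}\label{prop:avg}
Let $E\in\cE_k$ have order $\alpha$. For every protocol $(K_x)$ and every vector $\xi$,
\begin{align*}
\max\nolimits_xE(K_x\xi)&\le E(\xi)&&\text{if }\alpha=0,\\
\textstyle\sum_xN_E(K_x\xi)^2&\le N_E(\xi)^2&&\text{if }0<\alpha<1,\\
\textstyle\sum_x\|K_x\xi\|^2E(K_x\xi)&\le\|\xi\|^2E(\xi)&&\text{if }\alpha=1,\\
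\textstyle\sum_xN_E(K_x\xi)^2&\ge N_E(\xi)^2&&\text{if }\alpha>1.
\end{align*}
\end{proposition}
\begin{proof}
Up to local isometries, a protocol is a sequence of local two-outcome projective measurements. It therefore suffices to treat a state $\xi$ and two nonzero outcomes $\xi_0=\Pi\xi$ and $\xi_1=(I-\Pi)\xi$.

Expand $(\xi_0+\xi_1)^{\otimes n}$, and let $\zeta_j$ be the sum of the terms with exactly $j$ factors $\xi_0$. Measuring $\Pi$ on each copy and then sorting the copies converts $\zeta_j$ deterministically into $\binom nj^{1/2}\xi_0^{\otimes j}\otimes\xi_1^{\otimes(n-j)}$. Lemma~\ref{lem:basic}(iii) now gives
\begin{equation}\label{eq:types}
\xi^{\otimes n}\otimes G_{n+1}\succeq\bigoplus_{j=0}^n\zeta_j\succeq\bigoplus_{j=0}^n\binom nj^{1/2}\xi_0^{\otimes j}\otimes\xi_1^{\otimes(n-j)}.
\end{equation}
The value of $E$ on the left is $nE(\xi)+\log(n+1)$. On the right it is at least $n\max_iE(\xi_i)$ if $\alpha=0$, and at least $n\sum_i\|\xi_i\|^2E(\xi_i)$ if $\alpha=1$. Dividing by $n$ and letting $n\to\infty$ proves these two cases.

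For the other orders, apply $N_E$ to \eqref{eq:types}. By \eqref{eq:lp}, the value on the right is the $\ell_{2\alpha}$-(quasi)norm of a vector in $\R^{n+1}$ whose $\ell_2$-norm is $(N_E(\xi_0)^2+N_E(\xi_1)^2)^{n/2}$. These two quantities differ by a factor that is at most polynomial in $n$, and $N_E(G_{n+1})$ is a fixed power of $n+1$. Take $n$-th roots and let $n\to\infty$.
\end{proof}

\begin{remark}\label{rem:ident}
The parts of $\cE_k$ with $\alpha\le1$ are known objects. If $\alpha(E)=\alpha<1$, then $f(\xi)=\|\xi\|^{2\alpha}2^{(1-\alpha)E(\xi)}$, with $f(0)=0$, is a semiring homomorphism. By Proposition~\ref{prop:avg} it is monotone for $\ge$, so it lies in the spectrum $\Delta(\cS_k)$ of \cite{JV}. Conversely, by \cite[Section 3]{JV}, every $f\in\Delta(\cS_k)$ other than $\|\cdot\|^2$ satisfies $f(\sqrt p\,\xi)=p^\alpha f(\xi)$ for some $\alpha\in[0,1)$, and then $\frac1{1-\alpha}\log f$ is a spectral measure of order $\alpha$.

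The spectral measures of order $1$ are the additive functions that are monotone on average and obey the chain rule \eqref{eq:sum}. By \cite[Theorem 4.2]{Vr22}, these are exactly the functions that are additive, monotone on average, asymptotically continuous and equal to $1$ on $G_2$.
\end{remark}

Strassen's theorem does not apply to $\succeq$, because $0$ and $1$ are incomparable. We recall the result that replaces it. An element $u\succeq1$ of a preordered semiring is \emph{power universal} if, for all nonzero $x\succeq y$, there is a $j$ with $u^jy\succeq x$. The tropical semiring is $\mathbb{TR}_+=([0,\infty),\max,\cdot)$, and a superscript $\mathrm{op}$ reverses the order. A monotone homomorphism is \emph{degenerate} if it takes equal values on any two comparable elements.

\begin{theorem}[{Fritz \cite[Theorem 8.6]{Fri}; the case $d=1$ of \cite[Theorem 8]{FFHT}}]\label{thm:fritz}
Let $S$ be a preordered commutative semiring with a power universal element $u$. Assume that $S$ has no zero divisors, that $a+b=0$ implies $a=b=0$, and that $0\succeq a\succeq0$ implies $a=0$. Let $\tau:S\to\R_+$ be a surjective homomorphism with trivial kernel, such that $\tau(a)=\tau(b)$ if and only if $a$ and $b$ are related by the equivalence relation generated by $\succeq$. Let $x$ be power universal and $\tau(y)=\tau(x)$. Suppose that
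\begin{enumerate}
\item[(a)] $\Phi(x)>\Phi(y)$ in $\mathbb K$, for every $\mathbb K\in\{\R_+,\R_+^{\mathrm{op}},\mathbb{TR}_+,\mathbb{TR}_+^{\mathrm{op}}\}$ and every nondegenerate monotone homomorphism $\Phi:S\to\mathbb K$ with trivial kernel;
\item[(b)] $D(x)>D(y)$ for every monotone additive map $D:S\to\R$ that satisfies $D(u)=1$ and $D(ab)=\tau(a)D(b)+D(a)\tau(b)$.
\end{enumerate}
Then $x^n\succeq y^n$ for all sufficiently large $n$, and $ax\succeq ay$ for some $a\ne0$.
\end{theorem}

\begin{theorem}\label{thm:compare}
Let $\psi$ and $\phi$ be states with $E(\psi)>E(\phi)$ for all $E\in\cE_k$. Then $\psi^{\otimes n}\succeq\phi^{\otimes n}$ for all sufficiently large $n$, and $\psi\otimes\omega\succeq\phi\otimes\omega$ for some state $\omega$. Conversely, either conclusion implies $E(\psi)\ge E(\phi)$ for all $E\in\cE_k$.
\end{theorem}
\begin{proof}
The converse follows from additivity and monotonicity. For the direct part we apply Theorem~\ref{thm:fritz} to $(\cS_k,\succeq)$, with $u=G_2$ and $\tau=\|\cdot\|^2$. The assumptions on $u$ and $\tau$ follow from Lemma~\ref{lem:basic}(i), and the other assumptions on the semiring are clear. The hypothesis forces every entanglement entropy of $\psi$ to be positive. So $\psi$ is globally entangled, and it is power universal by Lemma~\ref{lem:basic}(iv). Write $\gamma_p=\sqrt p\,e\oplus\sqrt{1-p}\,e$.

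Let $\Phi$ be as in (a). If $\Phi(G_2)=1$, then $\Phi=1$ on all states by Lemma~\ref{lem:basic}(i). Then $\Phi(\xi)$ depends only on $\|\xi\|$, and $\Phi$ is degenerate. Hence $\Phi(G_2)\ne1$, and the sign of $\log\Phi(G_2)$ records whether $\Phi$, viewed as a real function, preserves or reverses $\succeq$. It follows that
\[
E=\frac{\log\Phi}{\log\Phi(G_2)}
\]
is additive and monotone on states.

The function $m(p)=\Phi(\sqrt p\,e)$ is positive and multiplicative on $(0,\infty)$. Since $G_2\succeq\gamma_p\succeq e$, we have $m(p)\le\Phi(\gamma_p)\le\max\{1,\Phi(G_2)\}$ for $p<1$. Applying this to the powers of $p$ gives $m(p)\le1$ for $p<1$. Thus $m$ is nondecreasing, and $m(p)=p^\sigma$ for some $\sigma\ge0$. For ordinary addition we get $\Phi(G_2)=2^{1-\sigma}$, and the additivity of $\Phi$ is \eqref{eq:sum} with $\alpha=\sigma$. For tropical addition we get $\Phi(G_2)=2^{-\sigma}$, and the additivity of $\Phi$ is \eqref{eq:sum} with $\alpha=\infty$. In both cases $E\in\cE_k$, and $E(\psi)>E(\phi)$ is the inequality required in (a).

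Let $D$ be as in (b), and let $E$ be its restriction to states. Then $E$ is additive under $\otimes$ and monotone. The Leibniz rule gives
\[
E\big(\sqrt p\,\xi\oplus\sqrt{1-p}\,\eta\big)=pE(\xi)+(1-p)E(\eta)+E(\gamma_p).
\]
The function $d\mapsto E(G_d)$ turns products into sums, equals $1$ at $d=2$, and is nondecreasing by Lemma~\ref{lem:basic}(ii). So it is $\log d$. For $p=a/(a+b)$ we have $G_{a+b}=\sqrt p\,G_a\oplus\sqrt{1-p}\,G_b$, which shows that $E(\gamma_p)$ is the binary entropy of $p$. This extends to irrational $p$, because $E(\gamma_p)=E(\gamma_{1-p})$ is nondecreasing on $(0,\frac12]$ by Lemma~\ref{lem:basic}(ii). Thus $E$ is a spectral measure of order $1$, and (b) holds.
\end{proof}

\section{Extraction rates}

In this section $R^*(r)$, $\Rdet$ and $\Rex$ denote the infima in \eqref{eq:JV} and \eqref{eq:rates}. They satisfy $\Rdet\le\Rex\le R^*(r)$. To attain all of them at once, we convert the initial state deterministically into a direct sum of different powers of $\phi$, and then measure which summand is present.

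\begin{theorem}\label{thm:rates}
Let $\psi$ be a globally entangled state, and let $\phi$ be a state that is not a product state. For every $\varepsilon>0$ there is a $c>0$ such that, for all sufficiently large $n$, some protocol converts $\psi^{\otimes n}$ into a random number $M$ of exact copies of $\phi$, where $M$ is known to the parties and
\begin{align}
\Pr\big[M\ge(\Rdet-\varepsilon)n\big]&=1,\label{eq:A}\\
\Pr\big[M\ge(\Rex-\varepsilon)n\big]&\ge1-2^{-cn},\label{eq:B}\\
\Pr\big[M\ge(R^*(r)-\varepsilon)n\big]&\ge2^{-rn}\qquad\text{for all }r\ge\varepsilon.\label{eq:C}
\end{align}
Each rate is optimal on its own. That is, if $\psi^{\otimes n}\ge\sqrt{p_n}\,\phi^{\otimes m_n}$, then $\limsup_nm_n/n$ is at most $\Rdet$ if $p_n=1$, at most $\Rex$ if $p_n\to1$, and at most $R^*(r)$ if $p_n\ge2^{-rn-o(n)}$.
\end{theorem}
\begin{proof}
We prove optimality first. Let $E$ have order $\alpha$. Proposition~\ref{prop:avg} gives
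\[
nE(\psi)\ge m_nE(\phi)+\tfrac{\alpha}{1-\alpha}\log p_n\quad\text{if }\alpha<1,
\qquad
nE(\psi)\ge p_nm_nE(\phi)\quad\text{if }\alpha=1.
\]
If $p_n=1$, then $nE(\psi)\ge m_nE(\phi)$ for every order. The three bounds follow.

We now construct the protocol. The function $R^*$ is nondecreasing and concave. It is also bounded, as one sees by taking $E=H_0$ across a bipartition for which $\phi$ is entangled. Hence there are finitely many numbers $r_2,\dots,r_s\ge\varepsilon$ such that every $r\ge\varepsilon$ has an $r_i\le r$ with $R^*(r_i)\ge R^*(r)-\varepsilon/2$. Put
\[
R_0=\Rdet,\qquad R_1=\Rex,\qquad R_i=R^*(r_i)\quad(2\le i\le s).
\]
Fix $\delta\in(0,\frac14)$ with $3\delta\max_iR_i<\varepsilon/4$. For a block length $b$, define
\[
a_i=\lfloor(1-\delta)R_ib\rfloor,\qquad w_0=\delta,\qquad w_i=2^{-r_ib}\quad(i\ge2),\qquad w_1=1-\sum_{i\ne1}w_i,
\]
so that $w_1\ge\frac12$ for large $b$. Let
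\[
\Omega_b=\bigoplus_{i=0}^s\sqrt{w_i}\,\phi^{\otimes a_i}.
\]
We claim that, for all sufficiently large $b$,
\begin{equation}\label{eq:claim}
E(\Omega_b)<bE(\psi)\qquad\text{for all }E\in\cE_k.
\end{equation}

By Remark~\ref{rem:compact} there are $\kappa,L>0$ with $E(\psi)\ge\kappa$ and $E(\phi)\le L$ for all $E$. If $\alpha(E)\le1$, then $(1-\delta)R_1E(\phi)-E(\psi)\le-\delta\kappa$. The set of $E$ for which this expression is at least $-\delta\kappa/2$ is compact, so the orders of its elements are bounded away from $[0,1]$. Hence there is a $\beta\in(1,\infty)$ such that
\begin{equation}\label{eq:beta}
(1-\delta)R_1E(\phi)-E(\psi)<-\delta\kappa/2\qquad\text{whenever }\alpha(E)\le\beta.
\end{equation}
Choose also $t_0\in(0,1)$ with $t_0(R_iL+r_i)\le r_i/2$ for all $i\ge2$. Neither $\beta$ nor $t_0$ depends on $b$.

Let $E$ have order $\alpha$. Put $t=1-\alpha$ and $x_i=a_iE(\phi)-bE(\psi)-\log w_i$. By \eqref{eq:sum}, we have $E(\Omega_b)-bE(\psi)=\mu_t(w;x)$. The definition of $R_0$ and \eqref{eq:beta} give
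\begin{equation}\label{eq:x}
\begin{aligned}
x_0&\le-\delta\kappa b+\log(1/\delta),\\
x_1&\le-\delta\kappa b/2+1&&\text{if }\alpha\le\beta,\\
x_i&\le(R_iL+r_i)b&&\text{for }i\ge2.
\end{aligned}
\end{equation}
We distinguish three ranges of $t$. All estimates are uniform in $E$.

\emph{Case $t_0\le t\le1$.} For $i\ge2$, the definition of $R_i$ says that $tR_iE(\phi)\le tE(\psi)+\alpha r_i$. Therefore
\[
\log\big(w_i2^{tx_i}\big)=ta_iE(\phi)-b\big(tE(\psi)+\alpha r_i\big)\le-\delta b\big(tE(\psi)+\alpha r_i\big)\le-\delta t_0\kappa b.
\]
Together with \eqref{eq:x}, this shows that $\sum_iw_i2^{tx_i}<1$ for large $b$. So $\mu_t(w;x)<0$.

\emph{Case $1-\beta\le t\le t_0$.} Here $\mu_t(w;x)\le\mu_{t_0}(w;x)$. By \eqref{eq:x} and the choice of $t_0$, we have $w_i2^{t_0x_i}\le2^{-r_ib/2}$ for $i\ge2$. The terms with $i=0,1$ also tend to $0$. So $\mu_{t_0}(w;x)<0$ for large $b$.

\emph{Case $t\le1-\beta$.} Keeping only the term $i=0$ gives
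\[
\mu_t(w;x)\le\mu_{1-\beta}(w;x)\le x_0+\frac{\log(1/\delta)}{\beta-1},
\]
which is negative for large $b$. This proves \eqref{eq:claim}.

Fix such a $b$ with $b>4/\varepsilon$, so that $(1-2\delta)a_i/b>R_i-\varepsilon/2$ for all $i$. Let $l=\lfloor n/b\rfloor$. Theorem~\ref{thm:compare} gives $\psi^{\otimes n}\succeq\psi^{\otimes bl}\succeq\Omega_b^{\otimes l}$ for all large $n$. The parties perform this conversion and measure the label of the summand in each copy of $\Omega_b$. The labels $i_1,\dots,i_l$ are independent with distribution $w$, and the parties are left with $M=a_{i_1}+\dots+a_{i_l}$ copies of $\phi$.

We have $a_0\le a_1\le a_i$ for $i\ge2$. Thus $M\ge la_0$ always, which gives \eqref{eq:A}. By Hoeffding's inequality, at most $2\delta l$ labels are $0$ with probability at least $1-\exp(-2\delta^2l)$. In that event $M\ge(1-2\delta)la_1$, which gives \eqref{eq:B}. Finally, for $i\ge2$, all labels equal $i$ with probability $2^{-r_ibl}\ge2^{-r_in}$. In that event $M=la_i$, which gives \eqref{eq:C} by the choice of the $r_i$.
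\end{proof}

Recall that $\Rapp$ is the optimal rate of LOCC conversion from $\psi$ to $\phi$ with fidelity going to $1$.

\begin{corollary}\label{cor:conj}
Under the assumptions of Theorem~\ref{thm:rates}, $\Rex=\min\{R^*(0),\Rapp\}$. In particular, $\Rex=R^*(0)$ whenever $\Rapp=H_1(\psi)/H_1(\phi)$ for the entanglement entropy $H_1$ across some bipartition.
\end{corollary}
\begin{proof}
By \cite[Theorem 1.1]{Vr22} and Remark~\ref{rem:ident}, the infimum of $E(\psi)/E(\phi)$ over the spectral measures of order $1$ is the optimal rate with vanishing error when a sublinear number of copies of $G_2$ is supplied. By Lemma~\ref{lem:basic}(iv), these can be made from a sublinear number of copies of $\psi$. So this infimum is $\Rapp$, which proves the first statement. For the second, let $\alpha\uparrow1$ in $R^*(0)\le H_\alpha(\psi)/H_\alpha(\phi)$.
\end{proof}

For example, let $\psi$ and $\phi$ be globally entangled states of three parties $A,B,C$, and let $S$ denote the von Neumann entropy. By \cite[Theorem 2]{SME},
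\[
\Rapp\ge\min\Big\{\frac{S(\psi_A)}{S(\phi_B)+S(\phi_C)},\ \frac{S(\psi_B)}{S(\phi_B)},\ \frac{S(\psi_C)}{S(\phi_C)}\Big\}.
\]
The last two entries are also upper bounds on $\Rapp$. So $\Rex=R^*(0)$ whenever one of them attains the minimum.

\section{Spectral points as norms}

This section describes the spectral measures of order greater than $1$ in terms of those of order less than $1$.

\begin{definition}
A \emph{multiplicative norm} is a function $N:\cS_k\to[0,\infty)$ that is a norm on every space and satisfies $N(\xi\otimes\eta)=N(\xi)N(\eta)$. Its dual is defined for $\chi\in\cH$ by
\[
N^*(\chi)=\max\{|\la\chi|\xi\ra|:\xi\in\cH,\ N(\xi)\le1\}.
\]
\end{definition}

\begin{theorem}\label{thm:duality}\leavevmode
\begin{enumerate}
\item[(i)] The multiplicative norms, other than $\|\cdot\|$, that preserve $\succeq$ are exactly the $N_E$ with $\frac12\le\alpha(E)<1$. Those that reverse $\succeq$ are exactly the $N_E$ with $1<\alpha(E)\le\infty$.
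\item[(ii)] Let $\frac12\le\alpha<1$ and $\frac1\alpha+\frac1\beta=2$. The equation $N_{E^\vee}=N_E^*$, which is equivalent to \eqref{eq:dual}, defines a bijection $E\mapsto E^\vee$ from the spectral measures of order $\alpha$ onto those of order $\beta$.
\end{enumerate}
\end{theorem}

The proof needs three lemmas. The first combines the tensor power trick with the idea behind Kalton's theorem that a quasi-normed space of Rademacher type greater than $1$ is normable \cite{Kal}.

\begin{lemma}\label{lem:triangle}
Let $N:\cS_k\to[0,\infty)$ be multiplicative and absolutely homogeneous. Suppose that
\begin{equation}\label{eq:quasi}
\max_\pm N(\xi\pm\eta)\le4\max\{N(\xi),N(\eta)\},\qquad
\min_\pm N(\xi\pm\eta)\le2\max\{N(\xi),N(\eta)\}
\end{equation}
for all $\xi,\eta$ in a common space. Then $N(\xi+\eta)\le N(\xi)+N(\eta)$.
\end{lemma}
\begin{proof}
Let $\xi_1,\dots,\xi_m$ satisfy $N(\xi_i)\le a$. Add them along a binary tree of depth $\lceil\log m\rceil$, padding with zeros. The two parts of \eqref{eq:quasi} give
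\begin{equation}\label{eq:tree}
N\Big(\sum_i\xi_i\Big)\le(2m)^2a,\qquad
N\Big(\sum_i\epsilon_i\xi_i\Big)\le2ma\quad\text{for some signs }\epsilon_i=\pm1.
\end{equation}
We use the second bound to improve the first. Put $I_0=\{1,\dots,m\}$. If $I_j$ is nonempty, choose a signed sum $\sigma_j$ of the $\xi_i$, $i\in I_j$, with $N(\sigma_j)\le2|I_j|a$. Let $I_{j+1}$ be the set of indices with a minus sign. After reversing all signs if necessary, $|I_{j+1}|\le|I_j|/2$. We have
\[
\sum_{i\in I_j}\xi_i=\sigma_j+2\sum_{i\in I_{j+1}}\xi_i,
\qquad\text{and hence}\qquad
\sum_{i=1}^m\xi_i=\sum_j2^j\sigma_j.
\]
The last sum has at most $1+\log m$ terms, and each satisfies $N(2^j\sigma_j)\le2ma$. The first bound in \eqref{eq:tree} now gives
\begin{equation}\label{eq:almost}
N\Big(\sum_{i=1}^m\xi_i\Big)\le(2+2\log m)^2\cdot2ma.
\end{equation}

Write $(\xi+\eta)^{\otimes n}=\sum_{j=0}^n\zeta_j$, where $\zeta_j$ is the sum of the $\binom nj\le2^n$ products with $j$ factors $\xi$. Apply \eqref{eq:almost} to each $\zeta_j$, and \eqref{eq:tree} to their sum. This yields
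\[
N(\xi+\eta)^n\le2(2n+2)^4\max_j\binom njN(\xi)^jN(\eta)^{n-j}\le2(2n+2)^4\big(N(\xi)+N(\eta)\big)^n.
\]
Take $n$-th roots and let $n\to\infty$.
\end{proof}

A multiplicative norm $N$ is invariant under local unitaries, so it does not increase under averages of local unitaries. In particular, it does not increase under a local projection $\Pi=\frac12(I+(2\Pi-I))$. It follows that $N^*$ is invariant under local isometries, and so is a function on $\cS_k$.

The next lemma is the main step. The idea is to reproduce contraction with a dual vector by symmetrizing over many copies of a vector that it norms. Symmetrization over copies of a reference state was used by Harrow and Leung \cite{HL} to approximate a nonlocal measurement.

\begin{lemma}\label{lem:dualmult}
Let $N$ be a multiplicative norm. For all spaces $\cH,\cK$ and all $\chi\in\cH$, $\zeta\in\cH\otimes\cK$,
\begin{equation}\label{eq:contract}
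N\big((\la\chi|\otimes I)\zeta\big)\le N^*(\chi)N(\zeta).
\end{equation}
Consequently, $N^*$ is a multiplicative norm.
\end{lemma}
\begin{proof}
Let $\xi\in\cH$ be a point with $N(\xi)=1$ at which $N$ is real differentiable, and write the derivative as $\operatorname{Re}\la\chi|\cdot\ra$. By convexity and homogeneity, $N^*(\chi)=\la\chi|\xi\ra=1$. We first prove \eqref{eq:contract} for this $\chi$.

Let $\eta\in\cH$ satisfy $\la\chi|\eta\ra=0$. Then $N(\xi+z\eta)=1+o(|z|)$ as $z\to0$ in $\C$. Put
\[
\eta^{(n)}=\frac1n\sum_{j=1}^n\xi^{\otimes(j-1)}\otimes\eta\otimes\xi^{\otimes(n-j)}.
\]
The vector $n\eta^{(n)}$ is the coefficient of $z$ in $(\xi+z\eta)^{\otimes n}$. For fixed $t>0$, Cauchy's formula on the circle $|z|=t/n$ and the multiplicativity of $N$ give
\[
N(\eta^{(n)})\le\frac1t\max_{|z|=t/n}N(\xi+z\eta)^n=\frac1t\big(1+o(1/n)\big)^n\longrightarrow\frac1t.
\]
Since $t$ is arbitrary, $N(\eta^{(n)})\to0$.

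Let $(\eta_a)$ be a basis of $\chi^\perp$, and write
\[
\zeta=\xi\otimes\zeta_0+\sum_a\eta_a\otimes\zeta_a,\qquad\text{where }\zeta_0=(\la\chi|\otimes I)\zeta.
\]
The cyclic shifts of the $n$ copies of $\cH$ are local unitaries on $\cH^{\otimes n}\otimes\cK$. The average of $\xi^{\otimes(n-1)}\otimes\zeta$ over these shifts is $\xi^{\otimes n}\otimes\zeta_0+\sum_a\eta_a^{(n)}\otimes\zeta_a$. The value of $N$ on this vector is therefore at most $N(\zeta)$. Hence
\[
N(\zeta_0)=N(\xi^{\otimes n}\otimes\zeta_0)\le N(\zeta)+\sum_aN(\eta_a^{(n)})N(\zeta_a)\longrightarrow N(\zeta).
\]

Now let $B$ be the set of $\chi\in\cH$ such that $N((\la\chi|\otimes I)\zeta)\le N(\zeta)$ for all $\cK$ and $\zeta$. It is a closed convex subset of the unit ball of $N^*$. We have shown that its support function $\xi\mapsto\max_{\chi\in B}\operatorname{Re}\la\chi|\xi\ra$ agrees with $N$ at every point where $N$ is differentiable. These points are dense, so the two functions agree everywhere. Thus $B$ is the whole unit ball of $N^*$, which proves \eqref{eq:contract}.

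Finally, \eqref{eq:contract} gives $|\la\chi\otimes\chi'|\zeta\ra|\le N^*(\chi)N^*(\chi')N(\zeta)$, so $N^*(\chi\otimes\chi')\le N^*(\chi)N^*(\chi')$. Testing on vectors $\zeta=\xi\otimes\xi'$ gives the opposite inequality.
\end{proof}

We say that a state $\psi\in\cH$ is \emph{determined by its local symmetries} if there is a compact group of local unitaries on $\cH$ whose space of fixed vectors is $\C\psi$. Stabilizer states, and in particular $G_2$, have this property. Part (i) of the following lemma is a multipartite form of the characterization of the $\ell_p$-norms in \cite{AN11}.

\begin{lemma}\label{lem:lp}
Let $N$ be a multiplicative norm.
\begin{enumerate}
\item[(i)] There is a $p\in[1,\infty]$ such that $N(\xi\oplus\eta)=\|(N(\xi),N(\eta))\|_{\ell_p}$ for all $\xi,\eta$. In particular, $N(G_2)=2^{1/p-1/2}$.
\item[(ii)] If the state $\psi$ is determined by its local symmetries, then $N^*(\psi)=1/N(\psi)$.
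\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $d\mapsto N(\la d\ra)$ is multiplicative and nondecreasing, and lies between $1$ and $d$. So it equals $d^{1/p}$ for some $p\in[1,\infty]$. In the decomposition
\[
(\xi\oplus\eta)^{\otimes n}=\bigoplus_{j=0}^n\Big\la\tbinom nj\Big\ra\otimes\xi^{\otimes j}\otimes\eta^{\otimes(n-j)},
\]
each summand is the image of the whole vector under a local projection. Hence $N(\xi\oplus\eta)^n$ lies between $\max_j\binom nj^{1/p}N(\xi)^jN(\eta)^{n-j}$ and $n+1$ times this maximum. The $n$-th root of the maximum tends to $\|(N(\xi),N(\eta))\|_{\ell_p}$.

(ii) The Haar average of the group is $|\psi\ra\la\psi|$. So $|\la\psi|\xi\ra|N(\psi)\le N(\xi)$ for all $\xi$, with equality at $\xi=\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
(i) Let $E$ have order $\alpha\ge\frac12$, $\alpha\ne1$, and put $N=N_E$. To show that $N$ is a norm, we verify \eqref{eq:quasi}.

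Suppose that $\alpha<1$. Identify $\xi\oplus\eta$ with $\xi\otimes|0\dots0\ra+\eta\otimes|1\dots1\ra$, and let every party measure its extra qubit in the basis $|\pm\ra$. The outcomes are $2^{-k/2}(\xi\pm\eta)$, and each sign occurs $2^{k-1}$ times. By Proposition~\ref{prop:avg}, by \eqref{eq:lp}, and since $2\alpha\ge1$,
\[
\tfrac12\big(N(\xi+\eta)^2+N(\xi-\eta)^2\big)\le N(\xi\oplus\eta)^2\le\big(N(\xi)+N(\eta)\big)^2.
\]
This implies \eqref{eq:quasi}.

Suppose that $\alpha>1$. Give the first party an extra qubit, and let
\[
\zeta=|0\ra\xi+|1\ra\eta=|+\ra\tfrac{\xi+\eta}{\sqrt2}+|-\ra\tfrac{\xi-\eta}{\sqrt2}.
\]
By \eqref{eq:lp}, Lemma~\ref{lem:basic}(iii) and Proposition~\ref{prop:avg}, in this order,
\[
\tfrac12N(\xi\pm\eta)^2\le N\big(\tfrac{\xi+\eta}{\sqrt2}\oplus\tfrac{\xi-\eta}{\sqrt2}\big)^2\le N(\zeta)^2\le N(\xi)^2+N(\eta)^2.
\]
Again \eqref{eq:quasi} follows. In both cases Lemma~\ref{lem:triangle} shows that $N_E$ is a multiplicative norm. It differs from $\|\cdot\|$ on $G_2$.

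Conversely, let $N\ne\|\cdot\|$ be a multiplicative norm that preserves or reverses $\succeq$, and let $p$ be its exponent from Lemma~\ref{lem:lp}(i). Lemma~\ref{lem:basic}(i) implies $N(G_2)\ne1$. Thus $p<2$ if $N$ preserves the order, and $p>2$ if it reverses it. The function $E=\log N/\log N(G_2)$ on states is additive and monotone. By Lemma~\ref{lem:lp}(i) it satisfies \eqref{eq:sum} with $\alpha=p/2$, and $N=N_E$.

(ii) By Lemma~\ref{lem:dualmult}, duality is an involution on the multiplicative norms, and it fixes $\|\cdot\|$. Lemma~\ref{lem:lp} gives $N(G_2)N^*(G_2)=1$, so the exponents of $N$ and $N^*$ are H\"older conjugates. In view of (i), it remains to show that duality exchanges preservation and reversal of $\succeq$.

Let $N=N_E$ with $\frac12\le\alpha(E)<1$. For any protocol, the Cauchy--Schwarz inequality and Proposition~\ref{prop:avg} give
\[
|\la\chi|\xi\ra|\le\sum_x|\la K_x\chi|K_x\xi\ra|\le\sum_xN^*(K_x\chi)N(K_x\xi)\le\Big(\sum_xN^*(K_x\chi)^2\Big)^{1/2}N(\xi).
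\]
So $N^*(\chi)^2\le\sum_xN^*(K_x\chi)^2$. If the protocol realizes $\chi\succeq\chi'$, the right side equals $N^*(\chi')^2$. Hence $N^*$ reverses $\succeq$.

Let $N=N_E$ with $\alpha(E)>1$. Let $\Pi_0$ and $\Pi_1=I-\Pi_0$ be local projections, and put $\chi_i=\Pi_i\chi$. Local projections do not increase $N$, so we can choose $\xi_i$ in the range of $\Pi_i$ with $N(\xi_i)=N^*(\chi_i)$ and $\la\chi_i|\xi_i\ra=N^*(\chi_i)^2$. With $s=N^*(\chi_0)^2+N^*(\chi_1)^2$, Proposition~\ref{prop:avg} gives
\[
s=\la\chi|\xi_0+\xi_1\ra\le N^*(\chi)N(\xi_0+\xi_1)\le N^*(\chi)\sqrt s.
\]
Thus $s\le N^*(\chi)^2$. Iterating along a protocol gives $\sum_xN^*(K_x\chi)^2\le N^*(\chi)^2$, so $N^*$ preserves $\succeq$.

Since $\frac{1-\beta}{\beta}=-\frac{1-\alpha}{\alpha}$, the equation $N_{E^\vee}=N_E^*$ reads
\begin{equation}\label{eq:Nstar}
N_E^*(\chi)^2=2^{-\frac{1-\alpha}{\alpha}E^\vee(\chi)}
\end{equation}
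on states. Substituting \eqref{eq:NE} in the definition of $N_E^*$ turns this into \eqref{eq:dual}.
\end{proof}

As a first application we obtain a multipartite version of the theorem of Aubrun and Nechita on catalytic majorization \cite{AN08}. The criterion involves only the spectrum of \cite{JV}.

\begin{corollary}\label{cor:cat}
For states $\psi$ and $\phi$ the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there are a state $\psi'$, possibly in a larger space, and a state $\omega$ such that $\|\psi'-\psi\|\le\varepsilon$ and $\psi'\otimes\omega\succeq\phi\otimes\omega$.
\item[(ii)] $E^\vee(\psi)\ge E^\vee(\phi)$ for all $E\in\cE_k$ with $\frac12\le\alpha(E)<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:duality}, (ii) says that $E(\psi)\ge E(\phi)$ whenever $\alpha(E)>1$. For such $E$, the function $N_E$ is a norm bounded by $\|\cdot\|$. So (i) gives $N_E(\psi)\le N_E(\psi')+\varepsilon\le N_E(\phi)+\varepsilon$ for every $\varepsilon$, and (ii) follows.

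Assume (ii). Given $\delta\in(0,1)$, choose $d$ with $\delta\log d>\sup_EE(\phi)$, and let $\psi'=\sqrt{1-\delta}\,\psi\oplus\sqrt\delta\,G_d$. If $\alpha(E)\le1$, then \eqref{eq:sum} gives $E(\psi')\ge\delta\log d>E(\phi)$. If $\alpha(E)>1$, it gives $E(\psi')\ge\min\{E(\psi)-\log(1-\delta),\log d\}>E(\phi)$. Theorem~\ref{thm:compare} provides $\omega$, and $\|\psi'-\psi\|^2\le2\delta$.
\end{proof}

\section{Examples: Bipartite states and stabilizer states}

For $k=2$, the Schmidt decomposition and \eqref{eq:sum} show that $H_\alpha$ is the only spectral measure of order $\alpha$. The formulas \eqref{eq:rates} become those of \cite{Jen} and \cite{JV}. The function $N_{H_\alpha}$ is the Schatten $2\alpha$-(quasi)norm of the coefficient matrix, and Theorem~\ref{thm:duality}(ii) is the duality of Schatten norms, $H_\alpha^\vee=H_\beta$. Schatten quasinorms with exponent below $1$ violate the triangle inequality. Since they can be taken across a bipartition for any $k$, the threshold $\frac12$ in Theorem~\ref{thm:duality} is sharp.

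For $k\ge3$ we have no list of the spectral measures. The duality nevertheless has a consequence that can be stated without reference to them.

\begin{corollary}\label{cor:stab}
Let $\psi$ be globally entangled and determined by its local symmetries, for example the graph state of a connected graph. Then $\Rdet=\Rex$ for every entangled state $\phi$. That is, exact conversion with certainty has the same optimal rate as exact conversion with success probability going to $1$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:duality}, every spectral measure of order greater than $1$ is $E^\vee$ for some $E$ of order in $[\frac12,1)$. Lemma~\ref{lem:lp}(ii) and \eqref{eq:Nstar} give $E^\vee(\psi)=E(\psi)$. Taking $\xi=\chi=\phi$ in \eqref{eq:dual} gives $E^\vee(\phi)\le E(\phi)$. Hence
\[
E^\vee(\psi)=E(\psi)\ge\Rex E(\phi)\ge\Rex E^\vee(\phi).
\]
So the orders greater than $1$ do not lower the infimum in \eqref{eq:rates}.
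\end{proof}

\section{Approximate transformations and fidelity going to 0}

We finally allow the output to differ from the target. For arbitrary vectors $\xi\in\cH$ and $\chi\in\cK$, let
\[
A(\xi,\chi)=\sup\Big(\sum_x|\la\chi|K_x\xi\ra|^2\Big)^{1/2},
\]
where the supremum is over the protocols whose Kraus operators all map $\cH$ to $\cK$. For states, $F(\psi\to\phi)=A(\psi,\phi)^2$. The function $A$ is a seminorm in its first argument, and
\begin{gather}
\xi\succeq\eta\ \Longrightarrow\ A(\xi,\chi)\ge A(\eta,\chi),\label{eq:A1}\\
A(\xi\otimes\xi',\chi\otimes\chi')\ge A(\xi,\chi)A(\xi',\chi'),\label{eq:A2}\\
A\big((\la\chi'|\otimes I)\zeta,\chi\big)\le A(\zeta,\chi'\otimes\chi).\label{eq:A3}
\end{gather}
These follow respectively by composing protocols, by running them in parallel, and by replacing $K_x$ with $I\otimes K_x$.

The next proposition produces a single norm that accounts for the decay of the fidelity. Its proof starts from an operationally defined norm, and then follows Berkovich's argument that a minimal submultiplicative seminorm is multiplicative \cite[Theorem 1.2.1]{Ber}.

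\begin{proposition}\label{prop:minimal}
Let $\psi$ and $\phi$ be states, and let $c=\lim_nA(\psi^{\otimes n},\phi^{\otimes n})^{1/n}$. There is a multiplicative norm $N$ that preserves $\succeq$ and satisfies $N(\psi)N^*(\phi)\le c$.
\end{proposition}
\begin{proof}
We have $A(\psi,\phi)>0$, since the parties can prepare a product state that is not orthogonal to $\phi$. By \eqref{eq:A2} and Fekete's lemma, the limit $c$ exists, lies in $(0,1]$, and satisfies $A(\psi^{\otimes n},\phi^{\otimes n})\le c^n$ for all $n$.

Let $\cK$ be the space of $\phi$. Let $\cC$ be the set of functions $N:\cS_k\to[0,\infty)$ that are seminorms on every space, are submultiplicative under $\otimes$, preserve $\succeq$, have $N(e)=1$, and satisfy
\begin{equation}\label{eq:T}
N\big(\psi\otimes(\la\phi|\otimes I)\zeta\big)\le cN(\zeta)\qquad\text{for all spaces $\cH$ and all }\zeta\in\cK\otimes\cH.
\end{equation}
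Every $N\in\cC$ is a norm, because $N(\xi)\ge N(\|\xi\|e)=\|\xi\|$.

We first show that $\cC$ is nonempty. Define
\[
\nu(\xi)=\sup_{n\ge0}c^{-n}A(\xi\otimes\psi^{\otimes n},\phi^{\otimes n}).
\]
Then $\nu(e)=1$, and the term $n=0$ shows that $\nu(\xi)\ge\|\xi\|$. The function $\nu$ is subadditive and absolutely homogeneous, and it preserves $\succeq$ by \eqref{eq:A1}. Expanding $\xi$ in a product basis gives $\nu(\xi\otimes\omega)\le C_\xi\nu(\omega)$, where $C_\xi$ is the sum of the absolute values of the coefficients. In particular $\nu$ is finite. By \eqref{eq:A3},
\[
\nu\big(\psi\otimes(\la\phi|\otimes I)\zeta\big)\le\sup_{n\ge0}c^{-n}A\big(\zeta\otimes\psi^{\otimes(n+1)},\phi^{\otimes(n+1)}\big)\le c\,\nu(\zeta).
\]
It follows that $N_0(\xi)=\sup_{\omega\ne0}\nu(\xi\otimes\omega)/\nu(\omega)$ is finite and belongs to $\cC$.

The conditions defining $\cC$ are closed under pointwise limits, so the pointwise infimum of a chain in $\cC$ lies in $\cC$. By Zorn's lemma, $\cC$ has a minimal element $N$. We show in two steps that $N$ is multiplicative.

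Consider $N^\infty(\xi)=\lim_nN(\xi^{\otimes n})^{1/n}$, which is at most $N(\xi)$. It is homogeneous, submultiplicative and monotone, and $N^\infty(e)=1$. It satisfies \eqref{eq:T}, as one sees by applying \eqref{eq:T} for $N$ to each of the $n$ factors of $\zeta^{\otimes n}$ in turn. To check the triangle inequality, take $a>N^\infty(\xi)$ and $b>N^\infty(\eta)$. There is a constant $C$ with $N(\xi^{\otimes j})\le Ca^j$ and $N(\eta^{\otimes j})\le Cb^j$ for all $j$. Hence
\[
N\big((\xi+\eta)^{\otimes n}\big)\le\sum_j\binom njN(\xi^{\otimes j})N(\eta^{\otimes(n-j)})\le C^2(a+b)^n,
\]
and $N^\infty(\xi+\eta)\le a+b$. Thus $N^\infty\in\cC$. By minimality $N=N^\infty$, so $N(\omega^{\otimes j})=N(\omega)^j$ for all $\omega$ and $j$.

Now fix $\omega\ne0$. The sequence $N(\xi\otimes\omega^{\otimes j})/N(\omega)^j$, $j\ge0$, is nonincreasing. Call its limit $N_\omega(\xi)$, so that $N_\omega\le N$. The function $N_\omega$ is a monotone seminorm satisfying \eqref{eq:T}, and $N_\omega(e)=1$ by the previous step. It is submultiplicative because
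\[
N(\xi\otimes\eta\otimes\omega^{\otimes2j})\le N(\xi\otimes\omega^{\otimes j})N(\eta\otimes\omega^{\otimes j}).
\]
So $N_\omega\in\cC$, and minimality gives $N_\omega=N$. The sequence is therefore constant. Its term $j=1$ shows that $N(\xi\otimes\omega)=N(\xi)N(\omega)$.

Finally, \eqref{eq:T} with one-dimensional $\cH$ says that $|\la\phi|\zeta\ra|N(\psi)\le cN(\zeta)$ for all $\zeta\in\cK$. This is the inequality $N(\psi)N^*(\phi)\le c$.
\end{proof}

\begin{theorem}\label{thm:fidelity}
Equation \eqref{eq:fid} holds for all states $\psi,\phi$ and all $R\ge0$. Consequently, for $r\ge0$, the optimal rate of conversion with fidelity at least $2^{-rn-o(n)}$ is
\[
\inf_{E\in\cE_k:\ \frac12\le\alpha(E)<1}\frac{E(\psi)+r\frac{\alpha(E)}{1-\alpha(E)}}{E^\vee(\phi)}.
\]
\end{theorem}
\begin{proof}
Let $g(R)$ be the right side of \eqref{eq:fid}. By Remark~\ref{rem:compact}, the values $E(\psi)$ and $E^\vee(\phi)$ are uniformly bounded. So $g$ is Lipschitz, and letting the order tend to $1$ shows that $g\ge0$.

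Let $N=N_E$ with $\frac12\le\alpha(E)<1$. For every protocol, Lemma~\ref{lem:dualmult} and Proposition~\ref{prop:avg} give
\[
\sum_x|\la\phi^{\otimes m}|K_x\psi^{\otimes n}\ra|^2\le N^*(\phi^{\otimes m})^2\sum_xN(K_x\psi^{\otimes n})^2\le N^*(\phi)^{2m}N(\psi)^{2n}.
\]
By \eqref{eq:NE} and \eqref{eq:Nstar}, it follows that $-\frac1n\log F(\psi^{\otimes n}\to\phi^{\otimes m})\ge g(m/n)$. Hence the lower limit of the sequence in \eqref{eq:fid} is at least $g(R)$.

For the upper limit, take positive integers $a,b$ with $a/b>R$, and apply Proposition~\ref{prop:minimal} to $\psi^{\otimes b}$ and $\phi^{\otimes a}$. It gives a multiplicative norm $N$ that preserves $\succeq$ and satisfies
\[
\lim_{l\to\infty}-\frac1l\log F(\psi^{\otimes bl}\to\phi^{\otimes al})\le-2b\log N(\psi)-2a\log N^*(\phi).
\]
By Theorem~\ref{thm:duality}(i), either $N=\|\cdot\|$ or $N=N_E$ with $\frac12\le\alpha(E)<1$. In both cases the right side is at most $b\,g(a/b)$. Put $l=\lfloor n/b\rfloor$, so that $al\ge Rn$ for large $n$. Discarding surplus copies of the input and of the output shows that
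\[
F(\psi^{\otimes n}\to\phi^{\otimes\lfloor Rn\rfloor})\ge F(\psi^{\otimes bl}\to\phi^{\otimes al}).
\]
So the upper limit is at most $g(a/b)$, and letting $a/b\downarrow R$ proves \eqref{eq:fid}. The formula for the rate is obtained by solving $g(R)\le r$ for $R$.
\end{proof}

\end{document}
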